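# Characterizing random correlation matrices based on several vines and other sets of partial correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewandowski, Kurowicka and Joe computed the Jacobian of the transformation from correlations to the partial correlations on a regular vine. Their formula shows that under a density proportional to a power of the determinant, the LKJ law, the partial correlations on every regular vine are independent. We sharpen this to a classification, in dimension at least three and for laws that are not singular with respect to Lebesgue measure. For any collection of regular vines we find all such laws with independent partial correlations on each vine, assuming that any partial correlations common to all the vines have positive densities. The LKJ law is forced exactly when the vines have no common constraint set other than the full set. We then allow arbitrary sets of partial correlations that map the correlation matrices diffeomorphically onto a cube, and determine when the Jacobian factorizes. If independent sampling of such a set yields two different nonsingular exchangeable laws, then all such laws that it yields form either the LKJ family or the family of inverse Wishart correlation laws.

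*AMS subject classifications:* 62H20, 62E10, 39B22

*Keywords:* Dependence vines; Correlation matrix; Partial correlation; LKJ distribution; Functional equation

## 1. Introduction

Extending a method of Joe [1], Lewandowski, Kurowicka and Joe [2] showed that the Jacobian of the transformation from a correlation matrix $\mathbf R$ to the partial correlations on a regular vine [3] has one factor for each edge. Hence independent partial correlations with suitable Beta laws give the same density, proportional to $\det(\mathbf R)^{\eta-1}$, whichever vine is used. They remarked that other choices generally give a density that depends on the vine. Such choices are used by Joe and Kurowicka [4] to obtain asymmetric correlations. The recent vine characterization of the LKJ law in Hansen [5] takes the Beta laws as a hypothesis.

We determine how far this invariance extends. Throughout, the dimension is at least three and the laws have a nonzero absolutely continuous part. Theorem 3 lists all laws with independent partial correlations on each vine of a given collection, provided any partial correlations common to all the vines have positive densities. The Beta form is a conclusion, and no smoothness is assumed. The invariance result of [2] is the sufficiency half of the case in which the collection consists of all vines. In dimension four or more, two well chosen vines already force the LKJ law.

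We also ask whether partial correlations that do not come from a vine give further possibilities. Among all parametrizations by partial correlations, Theorem 6 identifies those whose Jacobian factorizes. Theorem 7 identifies those that generate more than one exchangeable law, together with these laws. Both classifications of laws rest on Theorem 1, which finds every additive identity among the partial correlations of all orders.

The closest earlier results concern other coordinates. Geiger and Heckerman [6] characterized the Wishart law by independence of regression parameters for all block partitions. Massam and Wesołowski [7] studied Dirichlet type laws with parameter independence for a restricted family of directed graphs. Like these authors, we turn independence into a functional equation. Our passage from measurable to smooth solutions follows a standard pattern, for which see Járai [8]. Filling in a matrix along a sequence of chordal graphs goes back to Grone et al. [9]. Parametrizations of this kind were studied by Bakonyi and Constantinescu [10], and chordal graphs were used for random correlation matrices by Kurowicka [11]. In Theorem 6 our contribution is therefore the necessity.

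Section 2 solves the functional equation and applies the solution to vines. Section 3 treats general sets of partial correlations. Section 4 works out examples, and Section 5 concludes.

## 2. Random correlation matrices with independent partial correlations on several vines

Let $d\ge3$, $N=\{1,\dots,d\}$ and $m=\binom d2$. The positive definite correlation matrices form an open convex set $\mathcal E\subset\mathbb R^m$. A *symbol* $e=\{ij;K\}$ consists of a conditioned set $C_e=\{i,j\}$ and a disjoint conditioning set $K_e=K$. Its constraint set is $U_e=C_e\cup K_e$, its order is $|K_e|$, and $\rho_e=\rho_{ij;K}$ is the corresponding partial correlation. We write $D(S)$ for the principal minor of $\mathbf R$ on $S$, with $D(\emptyset)=1$. Beta laws of partial correlations are taken on $(-1,1)$.

**Definition 1** (*Scheme*). A set $\mathcal F$ of $m$ symbols is a **scheme** if $\mathbf R\mapsto(\rho_e)_{e\in\mathcal F}$ is a diffeomorphism from $\mathcal E$ onto $(-1,1)^m$. The absolute value of its Jacobian determinant is denoted by $|\mathbf J_{\mathcal F}|$. The scheme **generates** a probability law $P$ on $\mathcal E$ if the $\rho_e$, $e\in\mathcal F$, are mutually independent under $P$.

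The map in this definition is real analytic, and so is its inverse. We call a law *nonsingular* if its absolutely continuous part with respect to Lebesgue measure is nonzero. Some such restriction is needed, since every scheme generates every point mass. A *positive density* is one that is positive almost everywhere.

We identify a regular vine with its set of symbols. By [3] and [2, Theorems 1 and 4], every regular vine $\mathcal V$ is a scheme, and

$$\det\mathbf R=\prod_{e\in\mathcal V}(1-\rho_e^2),\qquad |\mathbf J_{\mathcal V}|=\prod_{e\in\mathcal V}(1-\rho_e^2)^{-(d-|U_e|)/2}.\tag{1}$$

In particular $\mathcal V$ generates the law LKJ$(\eta)$, with density proportional to $\det(\mathbf R)^{\eta-1}$, for each $\eta>0$. The case $\eta=1$ is the uniform law. We need three standard properties of regular vines; see Section 2 of [2], in particular the proofs of Lemmas 1 and 5 there.

**Property 1.** If $U$ is a constraint set, the symbols with $C_e\subseteq U$ form a regular vine on $U$.

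**Property 2.** If $e=\{ij;K\}$ is on the vine and $K\neq\emptyset$, then $U_e\setminus\{i\}$ and $U_e\setminus\{j\}$ are constraint sets.

**Property 3.** If a variable is in the conditioned set of the top edge, the constraint sets containing it form a chain under inclusion.

### 2.1. Partial correlations and principal minors

For $e=\{ij;K\}$, the function $\rho_e$ is affine in the entry $\rho_{ij}$, and by [2, Lemmas 2 and 4]

$$1-\rho_e^2=\frac{D(U_e)D(K)}{D(K\cup i)D(K\cup j)},\qquad \frac{\partial\rho_e}{\partial\rho_{ij}}=\frac{D(K)}{\sqrt{D(K\cup i)D(K\cup j)}}>0.\tag{2}$$

We use the Möbius transform of the log minors, familiar from interaction information:

$$\mu_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\log D(S),\qquad\text{so that}\qquad \log D(S)=\sum_{T\subseteq S}\mu_T .$$

Here $\mu_T=0$ for $|T|\le1$. The *interval* of a symbol is $I_e=\{T:C_e\subseteq T\subseteq U_e\}$. By (2),

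$$\log(1-\rho_e^2)=\sum_{T\in I_e}\mu_T.\tag{3}$$

We say that $\mathbf R$ is *supported on* $T$ if its off-diagonal entries vanish outside $T\times T$.

**Lemma 1.** *The functions $1$ and $\mu_T$, $|T|\ge2$, are linearly independent. So are the functions $1$ and $\log D(S)$, $|S|\ge2$.*

**Proof.** The two statements are equivalent by Möbius inversion. Evaluating a linear relation at the identity shows that its constant term is zero. Let $T$ be minimal among the sets with a nonzero coefficient. On matrices supported on $T$ we have $\mu_{T'}=0$ for $T'\not\subseteq T$, so $\mu_T$ must vanish on them.

Give all correlations within $T$ a common value decreasing to $-1/(|T|-1)$. Then $D(T)\to0$, while $D(S)$ has a positive limit for every $S\subsetneq T$. Thus $\mu_T\to-\infty$, a contradiction. ■

By (1), (3) and Lemma 1, the intervals of a regular vine partition the subsets of $N$ with at least two elements.

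**Lemma 2.** *Let $e\ne f$ be symbols and $y\in(-1,1)$. The level set $\{\rho_e=y\}$ is a connected analytic hypersurface, and $\rho_f$ is not constant on it.*

**Proof.** Every symbol belongs to some $C$-vine, which gives the first claim. Let $C_e=\{i,j\}$.

Suppose $C_f=\{k,l\}$ with $k\notin C_e$. Take the matrix supported on $C_e$ with $\rho_{ij}=y$. Changing the sign of variable $k$ preserves this matrix and the function $\rho_e$, so $\partial\rho_e/\partial\rho_{kl}=0$ there. This direction is thus tangent to the level set, while $\partial\rho_f/\partial\rho_{kl}>0$.

Suppose $C_f=C_e$, and take $k$ in exactly one of $K_e,K_f$. On matrices supported on $\{i,j,k\}$ with $\rho_{ik}=\rho_{jk}=t$, the two functions are $\rho_{ij}$ and $\rho_{ij;k}$ in some order. They satisfy $1-\rho_{ij}=(1-t^2)(1-\rho_{ij;k})$. If one is held at $y$, the other varies with $t$ near $0$. ■

### 2.2. Additive identities among partial correlations

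Consider Borel functions $\varphi_e:(-1,1)\to\mathbb R$, one for each symbol on $N$, such that

$$\sum_e\varphi_e(\rho_e)=0\quad\text{almost everywhere on }\mathcal E.\tag{4}$$

**Lemma 3.** *Each $\varphi_e$ in (4) agrees almost everywhere with a $C^\infty$ function.*

**Proof.** Fix $e$ and $y_0$. By Lemma 2 and analyticity, the level set $\{\rho_e=y_0\}$ has a point and a tangent vector at which every $\rho_f$, $f\ne e$, has nonzero directional derivative. We can therefore choose coordinates $(y,s,w)$ on a small box around this point with $y=\rho_e$ and $|\partial\rho_f/\partial s|\ge c>0$ for all $f\ne e$. By Fubini's theorem we can fix $w$ so that

$$\varphi_e(y)=-\sum_{f\neq e}\varphi_f(\rho_f(y,s))\tag{5}$$

for almost all $(y,s)$.

For each $y$, the set of $s$ with $|\varphi_f(\rho_f(y,s))|>M$ has measure at most $c^{-1}\,\mathrm{Leb}\{|\varphi_f|>M\}$. This tends to zero as $M\to\infty$. So for a large fixed $M$ and almost every $y$, there is an $s$ at which (5) holds and all terms on its right are bounded by $M$. Hence $\varphi_e$ is essentially bounded near $y_0$. This applies to every $e$ and $y_0$.

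Now integrate (5) against a smooth compactly supported probability density in $s$, and substitute $z=\rho_f(y,s)$ in the term of $f$. That term becomes $\int\varphi_f(z)k_f(y,z)\,dz$, where $k_f$ is smooth and vanishes for $z$ outside a compact subset of $(-1,1)$. It is a smooth function of $y$. ■

**Theorem 1.** *Eq. (4) holds if and only if*

$$\varphi_e(y)=b_e+c_e\log(1-y^2)\quad\text{almost everywhere}$$

*for every $e$, with constants satisfying $\sum_eb_e=0$ and $\sum_{e:\,T\in I_e}c_e=0$ for all $T$ with $|T|\ge2$.*

**Proof.** For functions of the stated form, (4) is equivalent to the conditions on the constants, by (3) and Lemma 1. It remains to derive the form. By Lemma 3 we may take the $\varphi_e$ smooth, and then (4) holds everywhere. By symmetry it is enough to treat the conditioned set $\{1,2\}$. For $S\subseteq N\setminus\{1,2\}$ put

$$F_S=\sum_{K\supseteq S}\varphi_{12;K},\qquad\text{so that}\qquad\varphi_{12;K}=\sum_{S\supseteq K}(-1)^{|S\setminus K|}F_S .$$

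We show that every $F_S$ has the stated form. Evaluating (4) on matrices supported on $\{1,2\}$ shows that $F_\emptyset$ is constant. Let $s=|S|\ge1$.

Partial correlations are invariant under rescaling, so (4) holds for covariance matrices as well. Let $X_2,\dots,X_d$ be uncorrelated with unit variances, and let

$$\operatorname{Var}X_1=x>1,\qquad\operatorname{Cov}(X_1,X_k)=\varepsilon_k .$$

We take $\varepsilon_2=u\in\{-1,1\}$, $\varepsilon_k$ small for $k\in S$, and $\varepsilon_k=0$ otherwise. For a conditioning set $K$ write $z=x-\sum_{k\in K\setminus\{1\}}\varepsilon_k^2$. Then, for $k,l\ne1$,

$$\rho_{1k;K}=\frac{\varepsilon_k}{\sqrt z},\qquad \rho_{kl;K}=\begin{cases}-\dfrac{\varepsilon_k\varepsilon_l}{\sqrt{(z-\varepsilon_k^2)(z-\varepsilon_l^2)}},&1\in K,\\[2mm]0,&1\notin K.\end{cases}$$

We extract from (4) the Taylor coefficient of $\prod_{k\in S}\varepsilon_k^2$. A symbol can contribute only if $C_e\subseteq S\cup\{1,2\}$ and $U_e\supseteq S\cup\{1\}$. Two rules apply.

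- If $k\in S\cap K_e$, the term depends on $\varepsilon_k$ only through $z$. Taking the coefficient of $\varepsilon_k^2$ amounts to applying $-\partial_x$.
- If $k\in S\cap C_e$, then $\rho_e$ is odd in $\varepsilon_k$. The coefficient of $\varepsilon_k^2$ is $\frac12\varphi_e''(0)(\partial\rho_e/\partial\varepsilon_k)^2$, evaluated at $\varepsilon_k=0$.

By the first rule, the symbols with $C_e=\{1,2\}$ together contribute $(-\partial_x)^sF_S(u/\sqrt x)$. For the other symbols, apply the second rule first. With $k,l\in S$, it gives a constant multiple of

$$\frac1z\ \text{ if }C_e=\{1,k\},\qquad \frac1{z-1}-\frac1z\ \text{ if }C_e=\{2,k\},\qquad \frac1{z^2}\ \text{ if }C_e=\{k,l\}.$$

The first rule then supplies $s-1$, $s-1$ and $s-2$ derivatives, respectively. When all $\varepsilon_k$, $k\in S$, vanish, $z$ equals $x$ or $x-1$, and in the middle case it equals $x$. Therefore

$$\partial_x^sF_S(u/\sqrt x)=A\,x^{-s}+B\,(x-1)^{-s},\qquad x>1,$$

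with constants $A,B$ that do not depend on $u$. Integrating $s$ times gives

$$F_S(u/\sqrt x)=c\log(1-1/x)+a\log x+p_u(x),$$

where $p_u$ is a polynomial and $a,c$ do not depend on $u$. The left side tends to $F_S(0)$ as $x\to\infty$. Hence $a=0$ and $p_u\equiv F_S(0)$. As $u/\sqrt x$ ranges over $(-1,1)\setminus\{0\}$, we obtain $F_S(y)=F_S(0)+c\log(1-y^2)$. ■

### 2.3. Existence and comparison of densities

To apply Theorem 1 we must take logarithms of densities. The next lemma provides them.

**Lemma 4.** *Let a nonsingular law $P$ be generated by two schemes $\mathcal F$ and $\mathcal G$. For every $e\in\mathcal F\setminus\mathcal G$, the law of $\rho_e$ is absolutely continuous with a positive density.*

**Proof.** For each symbol $f$, let $P_f=P_f^{a}+P_f^{s}$ be the Lebesgue decomposition of the law of $\rho_f$. Choose a Borel set $A_f$ that carries $P_f^a$, is null for $P_f^s$, and on which the density of $P_f^a$ is positive.

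The absolutely continuous part of a finite product of measures is the product of their absolutely continuous parts, and diffeomorphisms preserve Lebesgue decompositions. So $P^a$ is the restriction of $P$ to either of the sets

$$\Omega_{\mathcal F}=\bigcap_{f\in\mathcal F}\{\rho_f\in A_f\},\qquad\Omega_{\mathcal G}=\bigcap_{f\in\mathcal G}\{\rho_f\in A_f\},$$

and its density is positive almost everywhere on each. The two sets thus agree up to a Lebesgue null set. They have positive measure because $P$ is nonsingular.

Write the coordinates of $\mathcal F$ as $(y,w)$, where $y=\rho_e$. For $f\in\mathcal G$ and every $y$, the function $\rho_f(y,\cdot)$ is analytic and, by Lemma 2, not constant. Its gradient is therefore nonzero almost everywhere. In particular it maps Lebesgue measure to an absolutely continuous measure.

We claim that $y\mapsto1_{A_f}(\rho_f(y,\cdot))$ is continuous into $L^1(dw)$. Fix $y_0$. Apart from a set of arbitrarily small measure, the $w$-cube is covered by finitely many closed boxes, on each of which one partial derivative of $\rho_f(y,\cdot)$ is bounded away from zero for all $y$ near $y_0$. On their union $B$, a change of variable gives

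$$\int_B|\psi(\rho_f(y,w))|\,dw\le C\|\psi\|_{L^1}$$

for all Borel $\psi$, uniformly in those $y$. Approximating $1_{A_f}$ in $L^1$ by continuous functions proves the claim.

It follows that $H(y)=\int1_{\Omega_{\mathcal G}}(y,w)\,dw$ is continuous. Replacing $\Omega_{\mathcal G}$ by $\Omega_{\mathcal F}$ shows that $H$ is almost everywhere a positive multiple of $1_{A_e}$. So $H$ is constant, and $A_e$ has full Lebesgue measure.

Finally, in the coordinates of $\mathcal F$ consider the singular measure

$$Q=P_e^s\otimes\bigotimes_{f\in\mathcal F\setminus\{e\}}P_f^a\le P .$$

For $f\in\mathcal G$, the law of $\rho_f$ under $Q$ is absolutely continuous, by the property of $\rho_f(y,\cdot)$ noted above. It is dominated by $P_f$, so it is carried by $A_f$. Hence $Q$ is carried by $\Omega_{\mathcal G}$, and $Q\le P^a$. This forces $Q=0$, and so $P_e^s=0$. ■

**Corollary 2.** *Let nonsingular laws $P$ and $P'$ be generated by every scheme in a collection, and let $\mathcal C$ be the set of symbols common to all these schemes. Suppose each $\rho_e$, $e\in\mathcal C$, has a positive density under both laws, and let $\psi_e$ be the ratio of its density under $P'$ to that under $P$. Then $P$ and $P'$ have positive densities. Moreover, there are constants $c_e$ such that, for each scheme $\mathcal F$ in the collection,*

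$$\frac{dP'}{dP}\propto\prod_{e\in\mathcal C}\psi_e(\rho_e)\prod_{e\in\mathcal F\setminus\mathcal C}(1-\rho_e^2)^{c_e}.$$

**Proof.** By Lemma 4 and the hypothesis, every coordinate of every scheme has a positive density under both laws. So the ratio $\psi_e$ is defined for all these symbols, and $dP'/dP=\prod_{e\in\mathcal F}\psi_e(\rho_e)$ for each $\mathcal F$. Given $e\in\mathcal F\setminus\mathcal C$, choose a scheme $\mathcal G$ in the collection that omits $e$. Apply Theorem 1 to

$$\sum_{f\in\mathcal F\setminus\mathcal G}\log\psi_f(\rho_f)-\sum_{f\in\mathcal G\setminus\mathcal F}\log\psi_f(\rho_f)=0.\qquad\blacksquare$$

### 2.4. The laws generated by a collection of vines

Fix a nonempty collection of regular vines on $N$. Let $\mathcal C$ be the set of symbols common to all of them, and $\mathcal U$ the family of constraint sets common to all of them. Always $N\in\mathcal U$. Put

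$$\mathcal U_0=\mathcal U\setminus\{U_e:e\in\mathcal C\}.$$

**Lemma 5.** *Let $\mathcal V$ be a vine of the collection. For each $e\in\mathcal V$ there is a smallest set $W(e)\in\mathcal U$ containing $C_e$. It contains $U_e$, and $\{W(e):e\in\mathcal V\setminus\mathcal C\}=\mathcal U_0$.*

**Proof.** Let $U,U'$ be constraint sets of one vine with $|U\cap U'|\ge2$. Then $U\cap U'\in I_f$ for some symbol $f$ of that vine. By Property 1, $U_f$ is contained in both $U$ and $U'$, so $U_f=U\cap U'$. Thus $\mathcal U$ is closed under intersections of size at least two, and $W(e)$ exists. It contains $U_e$ by Property 1.

Suppose $W(e)=U_f$ with $f=\{ij;K\}\in\mathcal C$. If $C_e\neq C_f$, then $C_e$ lies in $U_f\setminus\{i\}$ or $U_f\setminus\{j\}$. These sets belong to $\mathcal U$ by Property 2, contradicting minimality. So $e=f\in\mathcal C$. Conversely, each $W\in\mathcal U_0$ equals $U_e$ for some $e\in\mathcal V\setminus\mathcal C$, and then $W(e)=W$. ■

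We can now prove the main theorem on vines.

**Theorem 3.** *Let $P$ be a nonsingular law on $\mathcal E$ under which each $\rho_e$, $e\in\mathcal C$, has a positive density. Let $\mathcal V$ be any vine of the collection. The following are equivalent.*

*(a) Every vine of the collection generates $P$.*

*(b) For some real numbers $a_U$ and positive Borel functions $\psi_e$, the law $P$ has a density proportional to*

$$\prod_{U\in\mathcal U}D(U)^{a_U}\prod_{e\in\mathcal C}\psi_e(\rho_e).\tag{6}$$

*(c) The vine $\mathcal V$ generates $P$, and there are numbers $\eta_W>0$, $W\in\mathcal U_0$, such that for every $e\in\mathcal V\setminus\mathcal C$,*

$$\rho_e\sim\mathrm{Beta}(\alpha_e,\alpha_e),\qquad\alpha_e=\eta_{W(e)}+\frac{|W(e)|-|U_e|}2.\tag{7}$$

**Proof.** By Property 1 and (1), for every constraint set $U$ of a regular vine $\mathcal V'$,

$$D(U)=\prod_{e\in\mathcal V':\,C_e\subseteq U}(1-\rho_e^2).\tag{8}$$

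By induction on the order of $e$, each $\log(1-\rho_e^2)$ with $e\in\mathcal V'$ is therefore a linear combination of the $\log D(U)$ over the constraint sets of $\mathcal V'$.

Assume (a). The uniform law is also generated by all the vines, so we may compare $P$ with it by Corollary 2. Thus $P$ has a positive density $h$, and for each vine $\mathcal V'$ of the collection,

$$\log h-\sum_{e\in\mathcal C}\log\psi_e(\rho_e)$$

is almost everywhere a constant plus a linear combination of the $\log D(U)$ over the constraint sets of $\mathcal V'$. By Lemma 1 such a representation is unique. Only sets in $\mathcal U$ can occur in it, which gives (b).

Assume (b). By (1) and (8), the quotient of (6) by $|\mathbf J_{\mathcal V'}|$ is a product of functions of the single coordinates, for every vine $\mathcal V'$ of the collection. This gives (a). For $e\in\mathcal V\setminus\mathcal C$, the factor is $1-\rho_e^2$ raised to the power

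$$\frac{d-|U_e|}2+\sum_{U\in\mathcal U:\,U\supseteq W(e)}a_U.$$

This power equals $\alpha_e-1$ if we set

$$\eta_W=1+\frac{d-|W|}2+\sum_{U\in\mathcal U:\,U\supseteq W}a_U,\qquad W\in\mathcal U.\tag{9}$$

Integrability gives $\alpha_e>0$. For $W\in\mathcal U_0$, the symbol with $U_e=W$ has $\alpha_e=\eta_W$, so $\eta_W>0$. This proves (c).

Assume (c), and put $\eta_W=1$ for $W\in\mathcal U\setminus\mathcal U_0$. The triangular system (9) can be solved for the $a_U$. By the preceding computation, (6) then gives the required factor for each $e\in\mathcal V\setminus\mathcal C$. The functions $\psi_e$ can be chosen to give the remaining marginal densities, and (b) follows. ■

The theorem yields an algorithm that produces each of these laws, using only one of the vines.

1. Find $\mathcal C$ and $\mathcal U_0$, and select any vine $\mathcal V$ of the collection.
2. Choose $\eta_W>0$ for each $W\in\mathcal U_0$, and a positive density for each $e\in\mathcal C$.
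3. Draw the $\rho_e$, $e\in\mathcal V$, independently, from the chosen density if $e\in\mathcal C$ and from (7) otherwise.
4. Return the correlation matrix with these partial correlations.

**Corollary 4.** *The nonsingular laws generated by every vine of a collection are exactly the LKJ laws if and only if $\mathcal U=\{N\}$.*

**Proof.** If $\mathcal U=\{N\}$, then $\mathcal C=\emptyset$ by Property 2, and Theorem 3 applies. If $U\in\mathcal U$ and $U\ne N$, the density proportional to $D(U)$ is generated by all the vines. It is not an LKJ density, by Lemma 1. ■

A single vine is enough in the presence of some symmetry. Recall that a transitive permutation group is *primitive* if there is no set $U$ with $1<|U|<d$ whose images are all equal to $U$ or disjoint from $U$.

**Corollary 5.** *Let a nonsingular law be generated by a regular vine and be invariant under a primitive group of permutations of the variables. Then it is an LKJ law.*

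**Proof.** The law is generated by all images of the vine under the group. For this collection, $\mathcal U$ is invariant under the group. By Property 3 and transitivity, the members of $\mathcal U$ containing any given variable form a chain. So each image of a set $U\in\mathcal U$ is equal to $U$ or disjoint from it. Primitivity gives $\mathcal U=\{N\}$. ■

For prime $d$, invariance under one cyclic shift suffices. The full symmetric group is also primitive. Hence, among the laws obtained from independent partial correlations with densities on a $C$-vine, as in [4], only the LKJ laws are exchangeable. Here and below, *exchangeable* means invariant under all permutations of the variables.

## 3. Other sets of partial correlations

We now allow an arbitrary scheme, with no tree structure assumed.

### 3.1. Background results

Let $\mathbf R^*$ be the correlation matrix obtained by rescaling $\mathbf R^{-1}$. The map $\mathbf R\mapsto\mathbf R^*$ is an analytic involution of $\mathcal E$ that commutes with permutations. For $e=\{ij;K\}$ put $e^*=\{ij;N\setminus U_e\}$. The Schur complement formula gives

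$$\rho_e(\mathbf R^*)=-\rho_{e^*}(\mathbf R).$$

So the *dual* $\mathcal F^*=\{e^*:e\in\mathcal F\}$ of a scheme is a scheme. Moreover, $\mathcal F$ generates the law of $\mathbf R$ if and only if $\mathcal F^*$ generates the law of $\mathbf R^*$.

LKJ$(\eta)$ is the law of the correlation matrix of a Wishart matrix with identity scale and $d+2\eta-1$ degrees of freedom [12]. Its image under $\mathbf R\mapsto\mathbf R^*$, which we denote by LKJ$^*(\eta)$, is therefore the inverse Wishart correlation law of Barnard, McCulloch and Meng [13].

For a set $\mathcal F$ of symbols and $|T|\geq2$, let $b_{\mathcal F}(T)$ be the number of $e\in\mathcal F$ with $T\in I_e$. Let $\mathcal F|_T$ consist of the symbols $\{ij;K\cap T\}$ with $\{ij;K\}\in\mathcal F$ and $i,j\in T$.

**Lemma 6.** *Let $\mathcal F$ be a scheme and $|T|\ge2$.*

*(i) Every pair is the conditioned set of exactly one symbol of $\mathcal F$.*

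*(ii) $\mathcal F|_T$ is a scheme on $T$.*

*(iii) $b_{\mathcal F}(T)\ge1$.*

*(iv) $\mathcal F|_T$ has at most $|T|-1$ symbols of order zero.*

**Proof.** (i) At the identity matrix, $d\rho_{ij;K}=d\rho_{ij}$, and the $m$ differentials must be linearly independent.

(ii) Changing the sign of variable $k$ changes the sign of $\rho_e$ if $k\in C_e$, and preserves $\rho_e$ otherwise. The matrices fixed by all these changes with $k\notin T$ are those supported on $T$. The corresponding fixed points in the cube are those whose coordinates vanish for $C_e\not\subseteq T$. The diffeomorphism defined by $\mathcal F$ restricts to a diffeomorphism between these two submanifolds. This restriction is the map defined by $\mathcal F|_T$.

(iii) Take the path of matrices supported on $T$ from the proof of Lemma 1. It has no limit in $\mathcal E$. If $b_{\mathcal F}(T)=0$, each coordinate of $\mathcal F|_T$ depends on a proper subset of $T$, and so converges in $(-1,1)$. This contradicts (ii).

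(iv) The angles $\arccos\rho_{ij}$ satisfy the triangle inequality. So along a cycle of pairs, one correlation cannot be near $-1$ while all the others are near $1$. By (ii), the pairs of order zero form a forest. ■

**Definition 2** (*Chordal set*). A set of $m$ symbols with distinct conditioned sets is **chordal** if it can be listed as $e_1,\dots,e_m$ with the following property. For each $t$, the graph $G_t$ with edges $C_{e_1},\dots,C_{e_t}$ is chordal, and $U_{e_t}$ is the only maximal clique of $G_t$ containing $C_{e_t}$.

We use the fact that the maximal cliques of a connected chordal graph are the vertices of a tree in which the cliques containing any given variable form a subtree [14].

**Lemma 7.** *A set $\mathcal F$ of symbols is chordal if and only if $b_{\mathcal F}(T)=1$ for all $T$ with $|T|\ge2$.*

**Proof.** For a chordal set, $I_{e_t}$ is the family of cliques of $G_t$ that are not cliques of $G_{t-1}$. Hence $b_{\mathcal F}\equiv1$.

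Conversely, suppose $b_{\mathcal F}\equiv1$. We delete the edges of the complete graph one at a time, keeping two conditions. The current graph $G$ is chordal, and the intervals of the symbols attached to its edges partition its cliques of size at least two.

Take a clique tree of a component of $G$ that has an edge. Each maximal clique $M$ of this component equals $U_{e(M)}$ for one remaining symbol $e(M)$. Suppose every $C_{e(M)}$ lies in a second maximal clique. Then it lies in a neighbour of $M$ in the tree, and we let $M$ select one such neighbour. A tree has fewer edges than vertices, so two cliques $M,M'$ select each other. Then $M\cap M'$ belongs to both $I_{e(M)}$ and $I_{e(M')}$, a contradiction.

So some $C_e=\{i,j\}$ lies in no maximal clique other than $U_e$. Deleting this edge removes exactly the cliques in $I_e$. A chordless cycle of length at least four created by the deletion would have the form $i,k,j,l$, because $G$ is chordal. But then $k,l\in U_e$ are adjacent. Both conditions are thus preserved. Reversing the order of deletion gives the required list. ■

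In particular every regular vine is chordal.

### 3.2. Factorization of the Jacobian

**Theorem 6.** *Let $\mathcal F$ be a set of $m$ symbols. Then $\mathcal F$ is a scheme with a Jacobian of the form $|\mathbf J_{\mathcal F}|=\prod_{e\in\mathcal F}\psi_e(\rho_e)$ if and only if $\mathcal F$ is chordal. In that case both formulas in (1) hold for $\mathcal F$.*

**Proof.** Suppose $\mathcal F$ is a scheme whose Jacobian factorizes. Then it generates the uniform law. By the Wishart representation, this is the law of the Gram matrix of independent uniform unit vectors $x_1,\dots,x_d$ in $\mathbb R^{d+1}$.

For $k\in S$, the ratio $D(S)/D(S\setminus k)$ is the squared distance from $x_k$ to the span of the other vectors indexed by $S$. By rotation invariance, its conditional law given all $x_l$, $l\ne k$, does not depend on them. Its logarithm is square integrable. For $k\in T$, the function $\mu_T$ is a signed sum of such logarithms, so $E(\mu_T\mid x_l,\ l\neq k)$ is constant.

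Of two different sets, one contains a variable missing from the other. So the $\mu_T$ are pairwise uncorrelated. Their variances are positive for $|T|\ge2$, by Lemma 1. For distinct $e,f\in\mathcal F$, independence and (3) now give

$$0=\operatorname{Cov}\big(\log(1-\rho_e^2),\log(1-\rho_f^2)\big)=\sum_{T\in I_e\cap I_f}\operatorname{Var}\mu_T .$$

Thus the intervals are disjoint. By Lemmas 6(iii) and 7, $\mathcal F$ is chordal.

Conversely, let $\mathcal F$ be chordal. Suppose entries have been assigned to the edges of $G_{t-1}$ so that all clique submatrices are positive definite. The only new requirement for $G_t$ is positive definiteness on $U_{e_t}$. It is equivalent to $|\rho_{e_t}|<1$, and $\rho_{e_t}$ is affine in the new entry with the positive slope (2). By induction $\mathcal F$ is a scheme with a triangular Jacobian matrix. By (2),

$$-2\log|\mathbf J_{\mathcal F}|=\sum_{|T|\ge2}n(T)\mu_T,\qquad n(T)=\#\{e\in\mathcal F:T\subseteq U_e,\ |T\cap C_e|=1\}.$$

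Let $f\in\mathcal F$ be the symbol with $T\in I_f$. If $e$ is counted by $n(T)$ and $C_e\setminus T=\{v\}$, then $T\cup v\in I_e$. So $v$ determines $e$, and $v\notin U_f$ because $e\ne f$. Conversely, if $v\notin U_f$, then $T\cup v\in I_e$ for some $e\neq f$. As $T\notin I_e$, we have $v\in C_e$, and $e$ is counted. Hence $n(T)=d-|U_f|$.

Eq. (3) now gives the Jacobian formula. The determinant formula follows from (3) and Lemma 7. ■

### 3.3. Exchangeable laws

A scheme might generate exchangeable laws even though its Jacobian does not factorize. The dual of a vine does so. The next theorem shows that duality is the only way to obtain a new family of such laws.

**Theorem 7.** *Let $\mathcal F$ be a scheme on $d\ge3$ variables, and let $\mathcal X$ be the set of nonsingular exchangeable laws that it generates.*

*(a) If $\mathcal F$ is chordal, then $\mathcal X=\{\mathrm{LKJ}(\eta):\eta>0\}$.*

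*(b) If $\mathcal F^*$ is chordal, then $\mathcal X=\{\mathrm{LKJ}^*(\eta):\eta>0\}$.*

*(c) In every other case $\mathcal X$ has at most one element.*

**Proof.** An exchangeable law generated by $\mathcal F$ is generated by all relabellings of $\mathcal F$. No symbol is common to all of these. Otherwise $\mathcal F$ would contain every relabelling of that symbol, and by Lemma 6(i) all its symbols would have the same order. But Lemma 6(iii), applied with $T=N$ to $\mathcal F$ and $\mathcal F^*$, shows that the orders $d-2$ and $0$ both occur.

Let $P\ne P'$ belong to $\mathcal X$. By Corollary 2 and (3),

$$\log\frac{dP'}{dP}=\text{const}+\sum_{e\in\mathcal F}c_e\log(1-\rho_e^2)=\text{const}+\sum_{|T|\ge2}\Big(\sum_{e\in\mathcal F:\,T\in I_e}c_e\Big)\mu_T .$$

This function is invariant under permutations. By Lemma 1, the coefficient of $\mu_T$ depends only on $|T|$. Taking $|T|=2$ shows that all $c_e$ have a common value $c$, and $c\ne0$ because $P\neq P'$. Consequently

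$$\frac{dP'}{dP}\propto\prod_{e\in\mathcal F}(1-\rho_e^2)^c,\qquad\text{and $b_{\mathcal F}(T)$ depends only on $|T|$.}\tag{10}$$

(a) By Theorem 6, $\mathcal X$ contains all LKJ laws. Take $P$ uniform in (10). Every other member of $\mathcal X$ then has density proportional to $\det(\mathbf R)^c$. Integrability in the coordinate of order $d-2$ gives $c>-1$.

(b) Apply (a) to $\mathcal F^*$.

(c) Suppose $\mathcal X$ has two elements. We show that $\mathcal F$ or $\mathcal F^*$ is chordal. For a triple $T$ we have $b_{\mathcal F}(T)+b_{\mathcal F^*}(T)=3$, and both terms are positive by Lemma 6(iii). By (10), one of the two schemes has $b=1$ on all triples. Call it $\mathcal G$.

Let $|T|=4$, and let $n_k$ be the number of symbols of order $k$ in $\mathcal G|_T$. Counting pairs and triples in $T$ gives

$$n_0+n_1+n_2=6,\qquad n_1+2n_2=4 .$$

So $n_0=2+n_2$. By Lemma 6(iv), $n_0\le3$, and hence $b_{\mathcal G}(T)=n_2\le1$.

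If the intervals of two distinct symbols $e,f\in\mathcal G$ met, both would contain $C_e\cup C_f$. This set has three or four elements, so this is impossible. Together with Lemma 6(iii) we get $b_{\mathcal G}\equiv1$, and $\mathcal G$ is chordal by Lemma 7. ■

## 4. Examples

The constraint sets of a $D$-vine are the blocks of at least two consecutive variables in its ordering. By Corollary 4, the $D$-vines along $1,\dots,d$ and along $\pi(1),\dots,\pi(d)$ force a nonsingular law to be LKJ exactly when $\pi$ maps no interval of length $2,\dots,d-1$ onto an interval. Such permutations are called *simple*. They exist for every $d\ge4$, an example being $2413$, and their proportion tends to $e^{-2}$ as $d\to\infty$ [15]. For $d=3$ any two vines share an edge of the first tree, so all three vines are needed.

Next take the vine $\mathcal V_5$ used for illustration in [2], whose symbols are listed in Table 1. We pair it with three different $D$-vines and apply Theorem 3.

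**Table 1.** Beta parameters $\alpha_e$ on $\mathcal V_5$ that give independence on the indicated $D$-vine as well. The numbers $\eta,\eta'>0$ are arbitrary, and "free" means any positive density.

| Symbol | $D$-vine 2–5–3–1–4 | $D$-vine 2–5–1–4–3 | $D$-vine 1–2–3–4–5 |
|---|---|---|---|
| 12 | $\eta+3/2$ | $\eta'+1$ | free |
| 23 | $\eta+3/2$ | $\eta+3/2$ | free |
| 24 | $\eta+3/2$ | $\eta'+1$ | $\eta'+1$ |
| 45 | $\eta+3/2$ | $\eta'+1$ | free |
| 13;2 | $\eta+1$ | $\eta+1$ | free |
| 14;2 | $\eta+1$ | $\eta'+1/2$ | $\eta'+1/2$ |
| 25;4 | $\eta+1$ | $\eta'+1/2$ | $\eta+1$ |
| 15;24 | $\eta+1/2$ | $\eta'$ | $\eta+1/2$ |
| 34;12 | $\eta+1/2$ | $\eta+1/2$ | $\eta'$ |
| 35;124 | $\eta$ | $\eta$ | $\eta$ |

For the first $D$-vine, $\mathcal U=\{N\}$ and only the LKJ laws remain. For the second, the two vines have no symbol in common but share the constraint set $\{1,2,4,5\}$. The densities are then proportional to $\det(\mathbf R)^aD(\{1,2,4,5\})^{a'}$. For the third, four symbols are common and $\mathcal U_0=\{\{1,2,3,4\},N\}$.

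## 5. Conclusions

The Jacobian formula of [2] shows that one family of laws is generated by every regular vine. For $d\geq3$ we have found all nonsingular laws generated by any prescribed collection of vines, assuming positive densities for the partial correlations common to all of them. The common partial correlations may have any such densities. All others must be symmetric Beta, with one free parameter for each set in $\mathcal U_0$.

Among arbitrary schemes, the Jacobian factorizes exactly for the chordal ones. A scheme that generates more than one nonsingular exchangeable law generates precisely the LKJ family or precisely the inverse Wishart correlation family.

Two questions are not settled here. We have not classified the purely singular laws. We also do not know whether the single law permitted by Theorem 7(c) ever exists.
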